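# Revisiting Contexts Beats Reweighting Them When Few Treatments Can Be Deployed

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a contextual bandit with $n$ treatments and $k$ subpopulations distributed according to $\mathbf p$. Shahverdikondori, Etesami and Kiyavash showed that, for worst-case simple regret, the benefit of choosing contexts actively comes from reweighting them. Independent sampling proportional to $p_j^{2/3}$ is optimal, it gains at most $k^{1/4}$ over passive sampling, and it gains nothing when $\mathbf p$ is uniform.

We ask what happens when the final recommendation may use only $r$ distinct treatments. For every fixed $r\ge2$ and every $\mathbf p$, we determine up to logarithmic factors the minimax regret of passive sampling, of every reweighting, and of unrestricted active selection. Reweighting is now polynomially suboptimal. The gain from active selection reaches $k^{(r-1)/(2r)}$, and it does so at the uniform distribution. There, regret $\varepsilon$ takes about $(nk^{1-1/r}+k)/\varepsilon^2$ rounds under the best reweighting, but only $(n+k)/\varepsilon^2$ rounds for a learner that keeps returning to a few random subpopulations. We also determine the rate under a limited intervention budget, and we show that the active rate is attainable when $\mathbf p$ is unknown.

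## 1 Introduction

An experiment on a heterogeneous population usually ends with a rule that assigns a treatment to each subpopulation. Often that rule may use only a few distinct treatments: a hospital stocks a short formulary, and a firm maintains a handful of promotions [ZM22]. The experimenter must then choose a *menu* of $r$ out of $n$ treatments and give every subpopulation an item from it. A treatment earns its place by complementing the others, so it cannot be judged alone.

Shahverdikondori, Etesami and Kiyavash [SEK26] studied the value of choosing which subpopulation to sample when there is no such limit. They found that *history-free* policies, which draw contexts independently from a fixed design, are minimax optimal. In their problem, active selection matters only because it changes the sampling proportions.

With a menu, a second ability matters. To evaluate a menu, the learner must measure all $r$ of its treatments accurately in the same subpopulation. An active learner can pick a few subpopulations at random and study every treatment there, which scores all menus at once. A history-free learner has to spread its visits. It can study only a small fraction of the treatments in each subpopulation, and it covers a given menu with probability about the $r$-th power of that fraction. We show that this obstacle determines the minimax rate, even when treatments are chosen adaptively.

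| Context selection | No menu limit [SEK26] | Menu of fixed size $r\ge2$ |
|---|---|---|
| Passive | $\sqrt n\,\lVert\mathbf p\rVert_{1/2}^{1/2}$ | $\sqrt n\,\lVert\mathbf p\rVert_{r/(2r-1)}^{1/2}+\lVert\mathbf p\rVert_{1/2}^{1/2}$ |
| Best history-free | $\sqrt n\,\lVert\mathbf p\rVert_{2/3}$ | $\sqrt n\,\lVert\mathbf p\rVert_{2r/(3r-1)}+\lVert\mathbf p\rVert_{2/3}$ |
| Unrestricted | $\sqrt n\,\lVert\mathbf p\rVert_{2/3}$ | $\sqrt n+\lVert\mathbf p\rVert_{2/3}$ |

*Table 1. Minimax simple regret multiplied by $\sqrt T$. The last column holds up to factors depending on $r$ and logarithms of $n$ and $k$.*

To our knowledge, no minimax rate was known for this problem. General bounds for finite policy classes [ACFS02] give regret no better than order $\sqrt{nk/T}$. The closest positive result is for context-lumpable bandits [LLA+23], where $\tilde O(r(n+k)/\varepsilon^2)$ passive rounds suffice if the subpopulations have only $r$ distinct reward vectors. We show that an active learner finds a near-optimal menu at the same cost with no assumption on the means, and that a passive learner cannot. Our estimators build on multilevel Monte Carlo [Gil08, GG19]. Appendix A gives further comparisons and credits.

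**Contributions.**

- We characterize the regret of history-free policies for every allocation $\mathbf q$. The $\ell_1$ norm of $\mathbf p/\sqrt{\mathbf q}$, which governs the unconstrained problem, is joined by its $\ell_{2r/(2r-1)}$ norm (Theorem 3.1).
- We determine the minimax regret over all policies up to logarithmic factors, for every $2\le r\le n$ (Theorem 3.3). The largest active–passive gap is $k^{(r-1)/(2r)}$ for fixed $r$, and it reaches $k^{1/2-o(1)}$ when $r$ grows.
- We determine the rate when only a fraction of the rounds can be active (Theorem 3.5), and we attain the active rate without knowing $\mathbf p$ (Theorem 4.1).

## 2 Problem Setup

**Notation.** We write $\|\mathbf x\|_a=(\sum_j|x_j|^a)^{1/a}$ for all $a>0$. For $J\subseteq[k]$, $\mathbf x_J$ is the restriction of $\mathbf x$ to $J$, and $p(J)=\sum_{j\in J}p_j$. Square roots and quotients of vectors are coordinatewise. The letters $c,C$ denote positive universal constants that may change from line to line. The notation $\tilde\Theta_r$ hides factors that depend on $r$ or are polylogarithmic in $n$ and $k$. It hides no dependence on $T$ or $\mathbf p$.

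The interaction is that of [SEK26]. In round $t\le T$, a subpopulation $C_t\in[k]$ is either drawn from $\mathbf p$ (a *passive* round) or chosen by the learner (an *active* round). The learner then plays a treatment $A_t\in[n]$ and observes an independent reward in $[0,1]$ with unknown mean $\mu_{A_t,C_t}$.

Fix $2\le r\le n$. A *menu* is a set $S\subseteq[n]$ of size $r$. Define

$$f_j(S)=\max_{a\in S}\mu_{a,j},\qquad V_J(S)=\sum_{j\in J}p_jf_j(S),\qquad V=V_{[k]}.$$

After $T$ rounds, a policy $\pi$ outputs a menu $\hat S$ and a treatment $\hat a(j)\in\hat S$ for each $j$. Its worst-case simple regret is

$$\mathrm{SR}_r(\pi)=\sup\ \mathbb E\Big[\max_SV(S)-\sum_jp_j\,\mu_{\hat a(j),j}\Big],$$

where the supremum is over reward distributions, with $\mathbf p$ fixed. For a class $\Pi'$ of policies, $\mathrm{SR}_r(\Pi')=\inf_{\pi\in\Pi'}\mathrm{SR}_r(\pi)$. The case $r=n$ is the problem of [SEK26]. Throughout,

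$$s=\frac{2r}{2r-1},\qquad \Lambda=\ln\Big(2\binom nr\Big)\le2r\ln n.$$

As in [SEK26], we work with long horizons. Specifically, with $p_{\min}=\min_jp_j$, we assume

$$Tp_{\min}\ge24\,n\ln(2kT).\tag{1}$$

### 2.1 Policy Classes

The class $\Pi$ contains all policies. The class $\Pi_\alpha$ contains those with at most $\alpha T$ active rounds, which may be placed adaptively, and $\Pi_{\rm pas}=\Pi_0$.

We use *history-free* in the sense of the analysis in [SEK26]. Each $C_t$ is drawn, independently of the past, from a distribution $\mathbf q_t$ fixed in advance. This includes passive sampling and all deterministic schedules. The *allocation* of such a policy is $\mathbf q=\frac1T\sum_t\mathbf q_t$, and $\Pi_{\rm hf}$ is the class of these policies.

In every class, the choice of treatments may depend on the whole history.

### 2.2 Within-Subpopulation Subroutines

Our policies first choose a menu and then assign its treatments. The second stage uses a standard result.

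**Lemma 2.1** ([AB09]; [LS20, Chapter 33]). *For every $N>0$, there is an algorithm that makes at most $N$ plays of an $r$-armed bandit with rewards in $[0,1]$ and recommends an arm with expected gap at most $C\sqrt{r/N}$.*

Suppose $\hat S$ maximizes an estimate $\hat V$, and this algorithm is then run on $\hat S$ with $N_j$ fresh visits to each subpopulation $j$. The expected regret is at most

$$2\,\mathbb E\max_S|\hat V(S)-V(S)|+C\sum_jp_j\sqrt{r/N_j}.\tag{2}$$

The first stage is built from *probes*. A probe of $U\subseteq[n]$ at depth $m>0$ in subpopulation $j$ plays each $a\in U$ there $\lfloor m\rfloor$ times and forms the empirical means $\hat\mu_a$, with $\hat\mu_a=1/2$ if $m<1$. It returns $F_j^m(S)=\max_{a\in S}\hat\mu_a$ for every menu $S\subseteq U$. A probe costs at most $m|U|$ rounds, and different probes use different samples.

## 3 Known Subpopulation Distribution

We begin with history-free policies, then find the rate over all policies and compare the two. We end with limited budgets. Complete proofs are in Appendix B.

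### 3.1 History-Free Policies

**Theorem 3.1 (Simple Regret of History-Free Policies).** *Let $\mathbf q$ be a probability vector with positive entries, and let $\mathbf w=\mathbf p/\sqrt{\mathbf q}$.*

*(a) If $Tq_j\ge n$ for all $j$, then every history-free policy with allocation $\mathbf q$ satisfies*

$$\mathrm{SR}_r(\pi)\ge c\Big(\frac{4^{-r}}{\sqrt{\ln n}}\sqrt{\frac nT}\,\|\mathbf w\|_s+\sqrt{\frac rT}\,\|\mathbf w\|_1\Big).$$

*(b) If $Tq_j\ge48\ln(2kT)$ for all $j$, then some policy with contexts drawn i.i.d. from $\mathbf q$ satisfies*

$$\mathrm{SR}_r(\pi)\le C\sqrt{\ln r}\,\Big(r\ln n\sqrt{\frac nT}\,\|\mathbf w\|_s+\sqrt{\frac rT}\,\|\mathbf w\|_1\Big).$$

**Proof sketch.** The second term is the cost of assigning treatments from a known menu. For the first, let the means in subpopulation $j$ be $\frac12\pm\delta_j$ with random signs. We hide a menu by biasing the product of its $r$ signs. This raises its expected value and leaves the signs of every other menu uniform.

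The visits to $j$ suffice to learn a fraction $x_j^2\approx Tq_j\delta_j^2/n$ of the signs there. By tracking symmetric polynomials of the posterior means, we show that any adaptive choice of treatments gathers information at most about $\sum_jx_j^{2r}$ on the hidden menu. The menu therefore stays hidden while $\|\mathbf x\|_{2r}$ is small. The resulting regret is of order $\sum_jp_j\delta_j\approx\sqrt{n/T}\,\langle\mathbf w,\mathbf x\rangle$, and maximizing over $\mathbf x$ gives the dual norm $\|\mathbf w\|_s$.

Algorithm 1 attains this rate. It measures all treatments coarsely and corrects the bias with deeper probes of smaller random sets. The smallest set in subpopulation $j$ holds a fraction of about $x_j^2$ of the treatments, where $\mathbf x$ is the maximizer above, unless that would be fewer than $r$ treatments. ∎

> **Algorithm 1: Subset Estimator**
>
> **Input:** a set $J\subseteq[k]$, an allocation $\mathbf q$, and $Tq_j/20$ visits to each $j\in J$. Let $\mathbf w=\mathbf p/\sqrt{\mathbf q}$ and $W=\|\mathbf w_J\|_s$. In each subpopulation $j\in J$:
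>
> 1. Let $\gamma_j=2^{-L_j}$ be the smallest power of two that is at least $\max\{r/n,\,(w_j/W)^{2/(2r-1)}\}$. Set $m_j=Tq_j/(240\,n\gamma_j)$.
> 2. Probe $[n]$ at depth $m_j3^{-L_j}$, and call the result $F_j(S)$.
> 3. For $\ell=0,\dots,L_j-1$, draw a uniformly random set $U_{j,\ell}\subseteq[n]$ of size $\min\{n,\lceil2^\ell\gamma_jn\rceil+r\}$. Probe it at depths $m_j3^{-\ell}$ and $m_j3^{-\ell-1}$.
> 4. Let $D_{j,\ell}(S)$ be the first result minus the second if $S\subseteq U_{j,\ell}$, and $0$ otherwise. Let $\beta_{j,\ell}=\mathbb P(S\subseteq U_{j,\ell})$.
>
> **Output:** $\hat V_J(S)=\sum_{j\in J}p_j\big(F_j(S)+\sum_{\ell<L_j}D_{j,\ell}(S)/\beta_{j,\ell}\big)$ for every menu $S$.

The factor $4^{-r}$ makes part (a) weak for large menus. The next result repairs this.

**Proposition 3.2 (Growing Menus).** *In Theorem 3.1(a), suppose also that $n\ge4r$, $k\ge2r$ and $Tp_{\min}^2\ge n\|\mathbf w\|_1^2$. Then $4^{-r}$ can be replaced by $e^{-2\sqrt{\ln k}}$.*

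Probing all treatments in every subpopulation gives regret at most $C\sqrt{n\ln n/T}\,\|\mathbf w\|_1$ (Lemma B.1). Moreover, $\|\mathbf w\|_1\le\sqrt e\,\|\mathbf w\|_s$ once $r\ge\ln k$. For all $r$ in the range of Proposition 3.2, the rate is therefore determined up to a factor $k^{o(1)}\,\mathrm{polylog}(n)$.

### 3.2 An Optimal Active Policy

Let $H$ be the set of the $\min\{r,k\}$ largest subpopulations, and define

$$\Psi_r(\mathbf p)=\|\mathbf p_H\|_{2/3}+\sqrt r\,p(H^c),\qquad \rho_r(\mathbf p)=\sqrt{\frac nT}\,\Psi_r(\mathbf p)+\sqrt{\frac rT}\,\|\mathbf p\|_{2/3}.$$

We have $1\le\Psi_r(\mathbf p)\le\sqrt r$, whatever the number of subpopulations.

**Theorem 3.3 (Minimax Simple Regret).** *For all $2\le r\le n$,*

$$c\,\rho_r(\mathbf p)\le\mathrm{SR}_r(\Pi)\le C\ln(2k)\ln(n)\,\rho_r(\mathbf p).$$

For uniform $\mathbf p$ and $r\le k$, this rate is of order $\sqrt{r(n+k)/T}$. The policy spends a third of its rounds on each of three tasks.

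1. It estimates $V_H$ by probing $[n]$ in each $j\in H$, at depth proportional to $p_j^{2/3}$.
2. It estimates $V_{H^c}$ with Algorithm 2, and chooses the menu that maximizes the sum of the two estimates.
3. It assigns treatments by Lemma 2.1, with $N_j$ proportional to $p_j^{2/3}$.

> **Algorithm 2: Revisiting Estimator**
>
> **Input:** a set $J\subseteq[k]$ and $B$ active rounds. Let $\bar{\mathbf p}=\mathbf p_J/p(J)$, $L=\lceil\log_2(2k)\rceil$, $R=\lceil\Lambda L\rceil$ and $m=B/(4nRL)$.
>
> 1. In each $j\in J$, make $\lceil R2^L\bar p_j\rceil$ probes of $[n]$ at depth $m2^{-L}$. Let $\bar F_j(S)$ be their average.
> 2. For $\ell=0,\dots,L-1$, draw $R2^\ell$ subpopulations i.i.d. from $\bar{\mathbf p}$. For each draw, probe $[n]$ at depths $m2^{-\ell}$ and $m2^{-\ell-1}$. Let $\bar D_\ell(S)$ be the average of the first result minus the second.
>
> **Output:** $\hat V_J(S)=p(J)\big(\sum_{j\in J}\bar p_j\bar F_j(S)+\sum_{\ell<L}\bar D_\ell(S)\big)$ for every menu $S$.

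This policy never uses rewards to select contexts. It differs from a history-free policy only in that its contexts are dependent across rounds.

### 3.3 Gap Between Active and Passive Policies

**Corollary 3.4 (Active–Passive Gap).** *For fixed $r\ge2$,*

$$\begin{aligned}
\sqrt T\,\mathrm{SR}_r(\Pi_{\rm pas})&\in\tilde\Theta_r\big(\sqrt n\,\|\mathbf p\|_{r/(2r-1)}^{1/2}+\|\mathbf p\|_{1/2}^{1/2}\big),\\
\sqrt T\,\mathrm{SR}_r(\Pi_{\rm hf})&\in\tilde\Theta_r\big(\sqrt n\,\|\mathbf p\|_{2r/(3r-1)}+\|\mathbf p\|_{2/3}\big),\\
\sqrt T\,\mathrm{SR}_r(\Pi)&\in\tilde\Theta_r\big(\sqrt n+\|\mathbf p\|_{2/3}\big).
\end{aligned}$$

*The ratio of the first rate to the third is at most $k^{(r-1)/(2r)}$. If $\mathbf p$ is uniform and $n\ge k$, the first two rates coincide and this ratio is at least $\frac12k^{(r-1)/(2r)}$.*

For uniform $\mathbf p$, relabel the subpopulations at random before running the policy of Section 3.2. Its expected allocation is then exactly $\mathbf p$, so none of the gain comes from reweighting.

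Larger menus widen the gap. Take $\mathbf p$ uniform, $n=k$, $r=\lceil\ln k\rceil$ and $T\ge k^4$. Proposition 3.2 and Theorem 3.3 then give an active–passive gap of $k^{1/2-o(1)}$. The exponent $1/2$ cannot be exceeded, because passive regret is always $O(\sqrt{nk\ln n/T})$ and every policy has regret $\Omega(\sqrt{n/T})$.

### 3.4 Budgeted Interventions

For a budget $\alpha$, [SEK26] introduce the value

$$v_\alpha^*=\min\Big\{\|\mathbf p/\sqrt{\mathbf q}\|_1:\ \sum_jq_j=1,\ \mathbf q\ge(1-\alpha)\mathbf p\Big\}.$$

They show that the minimizer is $q_j^*=\max\{(1-\alpha)p_j,\,c^*p_j^{2/3}\}$ for some $c^*>0$. In our problem, $v_\alpha^*$ is the cost of the assignment stage. The menu is best evaluated by dividing the subpopulations between the two estimators, at cost

$$\kappa_\alpha=\min_{J\subseteq[k]}\Big\{\|\sqrt{\mathbf p_J}\|_s+\frac{p(J^c)}{\sqrt\alpha}\Big\}.$$

**Theorem 3.5 (Simple Regret under a Budget).** *For fixed $r\ge2$, $n\ge4r$ and $0<\alpha\le1/2$,*

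$$\sqrt T\,\mathrm{SR}_r(\Pi_\alpha)\in\tilde\Theta_r\big(\sqrt n\,\kappa_\alpha+v_\alpha^*\big),$$

*with hidden factors that do not depend on $\alpha$.*

The budget $\alpha=1/2$ already gives the unrestricted rate. For uniform $\mathbf p$ we have $\kappa_\alpha=\min\{k^{(r-1)/(2r)},\alpha^{-1/2}\}$. Interventions thus begin to reduce the cost of choosing the menu at $\alpha\approx k^{-(1-1/r)}$.

## 4 Unknown Subpopulation Distribution

The optimal menu depends on $\mathbf p$, so an error in estimating $\mathbf p$ changes the target as well as the design. This additional error turns out to be affordable. Following the passive-then-active idea of [SEK26], we spend $\lfloor T/2\rfloor$ passive rounds forming the empirical distribution $\hat{\mathbf p}$. We then run the policy of Section 3.2 with $\hat{\mathbf p}$ on the remaining rounds.

**Theorem 4.1 (Simple Regret with Unknown $\mathbf p$).** *For all $2\le r\le n$, this policy satisfies $\mathrm{SR}_r(\pi)\le C\ln(2k)\ln(n)\,\rho_r(\mathbf p)$.*

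## 5 Conclusion

Active context selection lets a learner change the sampling proportions, and it lets the learner return to a subpopulation at will. Without a limit on the number of deployed treatments, only the first ability affects the minimax rate. With a limit, the second can be worth a factor of almost $\sqrt k$.

Our bounds do not match in their logarithmic factors, and for history-free policies with growing $r$ they leave a further factor $k^{o(1)}$. Our policies enumerate all $\binom nr$ menus, so they run in polynomial time only for fixed $r$. The lower bounds also rely on the output using at most $r$ treatments. It would be interesting to know how quickly the gap closes when a passive learner is allowed a few more.

# Appendix

Appendix A discusses related work, and Appendix B contains the proofs.

## A Further Discussion on Related Work

**Limited menus.** With known means, maximizing $V$ is a segmentation problem [KPR04]. Zhang and Misra [ZM22] choose a small set of treatments from effects estimated in a completed experiment, whereas we design the experiment. In context-lumpable bandits [LLA+23], a small optimal menu exists by assumption, and the output is not restricted to $r$ treatments. The algorithm of [LLA+23] gives each context random treatments to explore at several accuracy levels. Algorithm 1 shares this feature, but it must cover whole menus within one context.

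**Active contexts and adaptivity.** Active recruitment of subpopulations was studied in [DPM11]. For linear contextual bandits, [BKL26] sample context–action pairs independently from an optimized design. Maiti, Xu and Jamieson [MXJ26] separate adaptive from fixed designs in linear bandits by estimating the values of groups of actions before learning inside one group. Our two-stage policies follow the same principle. Our separation is of a different kind, since the weaker class chooses treatments with full adaptivity.

**Techniques.** Algorithm 2 is the multilevel estimator for an expected maximum of conditional means [Gil08, GG19]. We apply it to all menus at once and stop it after $O(\log k)$ levels. Algorithm 1 combines the multilevel idea with inverse-probability weights [HT52].

Parity is a standard way to hide information from a learner that sees few coordinates; compare [BD98]. Adaptive detection of correlated coordinates is studied in [CLS14]. Lemma B.5 is a variant of the product construction in [SEK26], and Lemma B.6 is the usual bandit lower bound with weights. The new steps are the information bound in Lemma B.7 and the choice of subset sizes in Algorithm 1, which match for every $\mathbf p$ and $\mathbf q$.

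## B Omitted Proofs

### B.1 Preliminaries

Let $\|X\|_{\psi_2}=\sup_{i\ge1}i^{-1/2}(\mathbb E|X|^i)^{1/i}$.

**Lemma B.1 (Probes).** *For all $m>0$ and every menu $S$, we have $\|F_j^m(S)-f_j(S)\|_{\psi_2}\le C\sqrt{\ln r/m}$. A probe of $[n]$ satisfies $\mathbb E\max_S|F_j^m(S)-f_j(S)|\le C\sqrt{\ln n/m}$.*

*Proof.* We have $\mathbb P(|\hat\mu_a-\mu_{a,j}|>y)\le2e^{-my^2}$. For $m\ge1$ this is Hoeffding's inequality with $\lfloor m\rfloor\ge m/2$. For $m<1$ it holds because the error is at most $1/2$. Now take a union bound over $a\in S$, or over $a\in[n]$, and integrate the tail. ∎

**Lemma B.2 (Maximal Inequalities;** [BLM13, Sections 2.3, 2.5 and 2.8]**).** *For each menu $S$, let $Z_S=\sum_\iota(X_{\iota,S}-\mathbb EX_{\iota,S})$, where the summands are independent across $\iota$.*

*(a) If $\sum_\iota\mathbb E|X_{\iota,S}|^i\le i!\,b^i$ for all $S$ and all integers $i\ge2$, then $\mathbb E\max_S|Z_S|\le Cb\Lambda$.*

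*(b) If $\sum_\iota\|X_{\iota,S}\|_{\psi_2}^2\le v$ for all $S$, then $\mathbb E\max_S|Z_S|\le C\sqrt{v\Lambda}$.*

**Visit counts.** Suppose $Tq_j\ge48\ln(2kT)$ for all $j$, and consider two blocks of $\lfloor T/4\rfloor\ge T/5$ independent draws from $\mathbf q$. By the Chernoff bound, a block visits $j$ fewer than $Tq_j/10$ times with probability at most $e^{-Tq_j/40}$. Hence

$$\mathbb P\big(\text{both blocks visit every }j\text{ at least }Tq_j/10\text{ times}\big)\ge1-1/T.\tag{3}$$

We analyze our policies as if these visits were always available. This changes the regret by at most $1/T$, which all our bounds absorb. Unused rounds are ignored, and an estimator called on an empty set returns $0$.

### B.2 The Two Estimators

**Lemma B.3 (Subset Estimator).** *Algorithm 1 uses at most $Tq_j/20$ visits to each $j\in J$, and*

$$\mathbb E\max_S|\hat V_J(S)-V_J(S)|\le C\sqrt{\frac{\ln r}T}\Big(\Lambda\sqrt n\,\|\mathbf w_J\|_s+\sqrt r\,\|\mathbf w_J\|_1\Big).$$

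*Proof.* **Cost.** Since $\gamma_jn\ge r$, we have $|U_{j,\ell}|\le3\cdot2^\ell\gamma_jn$. Level $\ell$ therefore costs at most $4\gamma_jnm_j(2/3)^\ell$, and step 2 costs at most $\gamma_jnm_j(2/3)^{L_j}$. The total is at most $12\gamma_jnm_j=Tq_j/20$.

**Bias.** The expectations telescope, so $\mathbb E\hat V_J(S)=\sum_{j\in J}p_j\,\mathbb EF_j^{m_j}(S)$. Put $\sigma=\sqrt{n\ln r/T}$, so that

$$p_j\sqrt{\ln r/m_j}=\sqrt{240}\,\sigma w_j\sqrt{\gamma_j}.$$

By construction, $\sqrt{\gamma_j}\le\sqrt{2r/n}+\sqrt2\,(w_j/W)^{1/(2r-1)}$. Also $\sum_{j\in J}w_j(w_j/W)^{1/(2r-1)}=W$. Lemma B.1 thus bounds the bias for every $S$ by $C\sigma\big(\sqrt{r/n}\,\|\mathbf w_J\|_1+W\big)$.

**Fluctuation.** Fix $S$. For $\ell<L_j$, let $X_{j,\ell}=p_jD_{j,\ell}(S)/\beta_{j,\ell}$. Also let $X_{j,L_j}=p_j(F_j(S)-f_j(S))$ and $\beta_{j,L_j}=1$. These variables are independent, and their centered sum is $\hat V_J(S)-\mathbb E\hat V_J(S)$.

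If $u=|U_{j,\ell}|<n$, then

$$\beta_{j,\ell}=\prod_{i=0}^{r-1}\frac{u-i}{n-i}\ge\Big(\frac{u-r}n\Big)^r\ge(2^\ell\gamma_j)^r.$$

In all other cases $\beta_{j,\ell}=1$, and the same lower bound holds. For an integer $i\ge2$, Lemma B.1 gives

$$\mathbb E|X_{j,\ell}|^i\le\beta_{j,\ell}^{1-i}\big(C\sqrt i\,\sigma w_j\sqrt{\gamma_j}\,3^{\ell/2}\big)^i\le(C\sqrt i\,\sigma)^i\,(3/4)^\ell\,w_j^i\,\gamma_j^{\,i/2-r(i-1)}.$$

The second step uses $3^{i/2}2^{-r(i-1)}\le3/4$, which holds because $r\ge2$. The exponent of $\gamma_j$ is negative and $\gamma_j\ge(w_j/W)^{2/(2r-1)}$, so

$$w_j^i\,\gamma_j^{\,i/2-r(i-1)}\le W^i(w_j/W)^{\,i+\frac{i-2r(i-1)}{2r-1}}=W^i(w_j/W)^s.$$

Summing over $\ell$ and $j$ gives $\sum_{j,\ell}\mathbb E|X_{j,\ell}|^i\le i!\,(C\sigma W)^i$. By Lemma B.2(a), the expected maximal fluctuation is at most $C\Lambda\sigma W$. ∎

**Lemma B.4 (Revisiting Estimator).** *For every $B>0$, Algorithm 2 uses at most $B$ rounds, and*

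$$\mathbb E\max_S|\hat V_J(S)-V_J(S)|\le C\ln(2k)\ln(n)\,p(J)\sqrt{rn/B}.$$

*Proof.* Step 1 costs at most $(R2^L+k)nm2^{-L}\le2nRm$. Each level of step 2 costs at most $\frac32nRm$. The total is at most $4nRLm=B$.

The expectation of $\hat V_J(S)/p(J)$ telescopes to $\sum_j\bar p_j\,\mathbb EF_j^m(S)$, so its bias is at most $C\sqrt{\ln r/m}$.

A difference at level $\ell$ has $\psi_2$ norm at most $C\sqrt{2^\ell\ln r/m}$. This holds conditionally on the subpopulation drawn, and hence unconditionally. The level has $R2^\ell$ terms, each with weight $1/(R2^\ell)$. It therefore contributes at most $C\ln r/(Rm)$ to $v$ in Lemma B.2(b). After subtracting $f_j(S)$ from each probe, step 1 contributes at most

$$\sum_j\frac{\bar p_j^2}{R2^L\bar p_j}\cdot\frac{C2^L\ln r}m=\frac{C\ln r}{Rm}.$$

Thus $v\le C\ln r/(\Lambda m)$, and the expected maximal fluctuation is also at most $C\sqrt{\ln r/m}$. Finally, $1/m\le Cn\Lambda L^2/B$ and $\Lambda\ln r\le2r\ln^2n$. ∎

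### B.3 Three Lower Bounds

In this section rewards are Bernoulli. The *transcript* consists of the history, the policy's internal randomness and its output. We use Pinsker's inequality, the divergence decomposition [LS20, Lemma 15.1], and the bound $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\delta))\le4\delta^2$ for $0\le\delta\le1/4$.

**Lemma B.5 (Independent Best Treatments).** *Let $G_1,\dots,G_g\subseteq[k]$ be disjoint nonempty sets, and put $P_i=p(G_i)$. Let $h$ be an integer with $2\le h\le n$ and $\min\{g,h\}\le r$, and let $u_i\ge h/T$ for all $i$. Suppose that, under every prior on instances, the expected fractions $\bar q_i$ of rounds that $\pi$ spends in $G_i$ satisfy*

$$\sum_i\frac{P_i\sqrt{\bar q_i}}{u_i}\le3\sum_i\frac{P_i}{\sqrt{u_i}}.\tag{4}$$

*Then $\mathrm{SR}_r(\pi)\ge c\sqrt{h/T}\sum_iP_i/\sqrt{u_i}$. In particular, under (1), every policy satisfies*

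$$\mathrm{SR}_r(\pi)\ge c\sqrt{h/T}\,\|\mathbf P\|_{2/3}.\tag{5}$$

*Proof.* Let $\delta_i=\frac1{24}\sqrt{h/(Tu_i)}$. Draw $z_1,\dots,z_g$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $[h]$. All means are $1/2$, except that $\mu_{z_i,j}=\frac12+\delta_i$ when $j\in G_i$ and $z_i\ne0$. Since $\min\{g,h\}\le r$, some menu contains every nonzero $z_i$.

Fix $i$, and let $Q_a$ be the law of the transcript given $z_i=a$. Under $Q_0$, the expected number of rounds in $G_i$ is at most $2T\bar q_i$. Convexity of the divergence and its decomposition give

$$\frac1h\sum_{a=1}^h\mathrm{KL}(Q_0\|Q_a)\le8\delta_i^2T\bar q_i/h.$$

By Pinsker's and Jensen's inequalities, each $j\in G_i$ satisfies

$$\frac1h\sum_{a=1}^hQ_a(\hat a(j)=a)\le\frac12+\frac1{12}\sqrt{\bar q_i/u_i}.$$

The average regret is therefore at least $\frac12\sum_iP_i\delta_i\big(\frac12-\frac1{12}\sqrt{\bar q_i/u_i}\big)$. By (4), this is at least $\frac18\sum_iP_i\delta_i$.

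For (5), take $u_i=P_i^{2/3}/\sum_lP_l^{2/3}\ge p_{\min}$. Then $P_i/\sqrt{u_i}=u_i\|\mathbf P\|_{2/3}$, and (4) follows from $\sum_i\sqrt{u_i\bar q_i}\le1$. ∎

**Lemma B.6 (One Hidden Treatment).** *Let $n\ge4r$, let $Tq_j\ge n$ for all $j$, and put $\mathbf w=\mathbf p/\sqrt{\mathbf q}$. Every history-free policy with allocation $\mathbf q$ satisfies $\mathrm{SR}_r(\pi)\ge\frac1{12}\sqrt{n/T}\,\|\mathbf w\|_2$.*

*Proof.* Let $\delta_j=\frac14\sqrt{n/(Tq_j)}\;w_j/\|\mathbf w\|_2$. Under $Q_0$ all means are $1/2$. Under $Q_a$, treatment $a$ instead has mean $\frac12+\delta_j$ in each subpopulation $j$. Then

$$\frac1n\sum_a\mathrm{KL}(Q_0\|Q_a)\le\frac4n\sum_jTq_j\delta_j^2=\frac14.$$

It follows that $\frac1n\sum_aQ_a(a\in\hat S)\le r/n+\sqrt{1/8}<2/3$. When $a\notin\hat S$, the regret is $\sum_jp_j\delta_j=\frac14\sqrt{n/T}\,\|\mathbf w\|_2$. ∎

The next lemma is the main step. It covers history-free and budgeted policies together.

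**Lemma B.7 (A Hidden Menu).** *Let $n\ge4r$. Fix distributions $\mathbf q_1,\dots,\mathbf q_T$ whose average $\mathbf q$ satisfies $Tq_j\ge n$ for all $j$, and put $\mathbf w=\mathbf p/\sqrt{\mathbf q}$. Consider a policy that chooses $C_t$ freely in at most $B$ rounds, and otherwise draws $C_t\sim\mathbf q_t$ independently of the past. Let $\mathbf x\ge0$ satisfy $\|\mathbf x\|_{2r}\le1$ and $Bx_j^2\le Tq_j$ for all $j$, and set*

$$\delta_j=\frac{x_j}{8r}\sqrt{\frac n{Tq_j}}.$$

*Then there is a prior on instances with $\mu_{a,j}\in\{\frac12\pm\delta_j\}$ under which*

$$\mathbb E\big[\max_SV(S)-V(\hat S)\big]\ge\frac1{8r}\sqrt{\frac nT}\Big(2^{-r-1}\langle\mathbf w,\mathbf x\rangle-3\sqrt\Lambda\,\|\mathbf w\|_2\Big).$$

*Proof.* Write $\mu_{a,j}=\frac12+\delta_j\xi_{a,j}$ with $\xi_{a,j}\in\{\pm1\}$. Under $\mathbb P_0$, the signs are independent and uniform. For a menu $S$, let $\mathbb P_S$ be the law under which the signs have density

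$$\prod_{j}\Big(1-\frac12\prod_{a\in S}(-\xi_{a,j})\Big)$$

with respect to the uniform law. The prior draws a uniformly random menu $S^\star$ and then uses $\mathbb P_{S^\star}$. Let $Q_0$ and $Q_S$ be the corresponding laws of the transcript.

**Step 1: the likelihood ratio.** Let $M_{a,j}(t)$ be the posterior mean of $\xi_{a,j}$ under $\mathbb P_0$ after $t$ rounds. The likelihood of a transcript factors over the pairs $(a,j)$, so the signs remain independent under this posterior. Hence

$$\frac{dQ_S}{dQ_0}=\prod_j\Big(1-\frac12Z_{S,j}\Big),\qquad Z_{S,j}=\prod_{a\in S}\big(-M_{a,j}(T)\big).$$

By the tower rule, $\mathbb E_0Z_{S,j}=\mathbb E_0\prod_{a\in S}(-\xi_{a,j})=0$. Since $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$, we obtain

$$\mathrm{KL}(Q_0\|Q_S)\le\frac14\sum_j\mathbb E_0\prod_{a\in S}M_{a,j}(T)^2.\tag{6}$$

**Step 2: the information gathered.** For $0\le i\le r$, define

$$\Phi_{i,j}(t)=\binom ni^{-1}\sum_{A\subseteq[n],\,|A|=i}\ \prod_{a\in A}M_{a,j}(t)^2\ \in[0,1].$$

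Thus $\Phi_{0,j}\equiv1$, and $\Phi_{i,j}(0)=0$ for $i\ge1$.

A play of $(a,j)$ changes only $M=M_{a,j}$. Code the reward as $y\in\{\pm1\}$. It has conditional probability $(1+2\delta_jyM)/2$, and it moves $M$ to $M'=(M+2\delta_jy)/(1+2\delta_jyM)$. Conditionally on the past and on the pair played,

$$\mathbb E_0[M'^2]-M^2=\mathbb E_0(M'-M)^2=\frac{4\delta_j^2(1-M^2)^2}{1-4\delta_j^2M^2}\in[0,4\delta_j^2].$$

The quantity $\Phi_{i,j}$ is affine in $M_{a,j}^2$. Its coefficient is nonnegative and at most $\frac i{n-i+1}\Phi_{i-1,j}\le\frac{2r}n\Phi_{i-1,j}$. So, *whichever treatment is played*, a visit to $j$ raises $\Phi_{i,j}$ in conditional expectation by an amount between $0$ and $\lambda_j\Phi_{i-1,j}$, where

$$\lambda_j=\frac{8r\delta_j^2}n=\frac{x_j^2}{8rTq_j}.$$

In particular, $\mathbb E_0\Phi_{i,j}(t)$ is nondecreasing in $t$.

Let $\phi_{i,j}=\mathbb E_0\Phi_{i,j}(T)$, and let $b_j$ be the expected number of freely chosen visits to $j$ under $\mathbb P_0$. Given the past, round $t$ is a visit to $j$ that was not freely chosen with probability at most $q_{t,j}$. Summing over rounds gives

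$$\phi_{i,j}\le\lambda_j\big(Tq_j\,\phi_{i-1,j}+b_j\big)=\frac{x_j^2}{8r}\,\phi_{i-1,j}+\lambda_jb_j.$$

Since $x_j\le1$, induction on $i$ yields $\phi_{r,j}\le(x_j^2/8r)^r+r\lambda_jb_j$. We have $\|\mathbf x\|_{2r}\le1$, $\sum_jb_j\le B$ and $r\lambda_jB\le1/8$. Therefore $\sum_j\phi_{r,j}\le1/4$.

By (6), the average of $\mathrm{KL}(Q_0\|Q_S)$ over menus is at most $1/16$. Pinsker's inequality now gives

$$\mathbb P(\hat S=S^\star)\le\binom nr^{-1}+\sqrt{1/32}\le\frac12.$$

**Step 3: the cost of missing the menu.** For any menu $S'$,

$$V(S')=\frac12+\sum_jp_j\delta_j\max_{a\in S'}\xi_{a,j}.$$

Under $\mathbb P_S$, the signs of $S$ in a given subpopulation are all negative with probability $2^{-r-1}$. Any other menu omits an element of $S$, so its signs are uniform, and they are all negative with probability $2^{-r}$. Thus, for $S'\ne S$,

$$\mathbb E_SV(S)-\mathbb E_SV(S')=2^{-r}\sum_jp_j\delta_j.$$

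Let $\Gamma=\max_{S'}|V(S')-\mathbb E_SV(S')|$. Subpopulations are independent under $\mathbb P_S$, so Hoeffding's lemma gives $\mathbb E_S\Gamma\le(2\Lambda\sum_jp_j^2\delta_j^2)^{1/2}$. On every outcome,

$$\max_{S'}V(S')-V(\hat S)\ge\mathbf 1\{\hat S\ne S\}\,2^{-r}\sum_jp_j\delta_j-2\Gamma.$$

Take expectations and average over $S$. The claim follows from $p_j\delta_j=\frac1{8r}\sqrt{n/T}\,w_jx_j$ and $x_j\le1$. ∎

### B.4 Proofs of Section 3

#### Proof of Theorem 3.1

(a) Apply Lemma B.5 with all singletons as groups, $h=r$ and $\mathbf u=\mathbf q$. Here $\bar{\mathbf q}=\mathbf q$, so (4) holds and $\mathrm{SR}_r(\pi)\ge c\sqrt{r/T}\,\|\mathbf w\|_1$. If $n<4r$ we are done, because $\|\mathbf w\|_s\le\|\mathbf w\|_1$.

Otherwise, apply Lemma B.7 with $B=0$ and $x_j=(w_j/\|\mathbf w\|_s)^{1/(2r-1)}$. Then $\|\mathbf x\|_{2r}=1$ and $\langle\mathbf w,\mathbf x\rangle=\|\mathbf w\|_s$. The regret is at least $\max_SV(S)-V(\hat S)$, and Lemma B.6 bounds the subtracted term by a multiple of $\mathrm{SR}_r(\pi)$. This gives

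$$\big(8r+36\sqrt\Lambda\big)\,\mathrm{SR}_r(\pi)\ge2^{-r-1}\sqrt{n/T}\,\|\mathbf w\|_s.\tag{7}$$

The factor on the left is at most $C2^r\sqrt{\ln n}$. Averaging the two lower bounds proves (a).

(b) Use the two blocks of (3). Run Algorithm 1 with $J=[k]$ in the first block, and assign treatments in the second. The bound follows from (2) and Lemma B.3. ∎

#### Proof of Proposition 3.2

Let $d=\lceil\sqrt{\ln k}\rceil$, which is at least $2$ because $k\ge4$. Note that

$$4^{-d}k^{-1/(2d)}\ge\tfrac14e^{-2\sqrt{\ln k}}.\tag{8}$$

If $r\le d$, the claim follows from Theorem 3.1(a) and (8). Suppose $r>d$. We force $r-d$ items of the menu, which reduces the problem to menus of size $d$.

Let $D$ be the set of the $r-d\le k/2$ subpopulations with the smallest $w_j$. Choose $\mathbf x\ge0$ that vanishes on $D$ and satisfies $\|\mathbf x\|_{2d}=1$ and

$$\langle\mathbf w,\mathbf x\rangle=\|\mathbf w_{D^c}\|_{2d/(2d-1)}\ge k^{-1/(2d)}\|\mathbf w_{D^c}\|_1\ge\tfrac12k^{-1/(2d)}\|\mathbf w\|_s.$$

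Draw a *small instance* from Lemma B.7, with menu size $d$ and $n'=n-r+d\ge\max\{4d,n/2\}$ treatments. In this instance, every nonempty set of treatments has value within $\eta=\sum_jp_j\delta_j$ of $1/2$. The assumption on $T$ gives $\eta\le p_{\min}/8$.

For each $j\in D$, add a dedicated treatment with reward $1$ in $j$ and $0$ elsewhere. Including it in a menu adds exactly $p_j/2$ to the value. There are two cases for the output menu.

- If it contains all dedicated treatments, its regret is at least that of its other $d$ items in the small instance.
- If it omits one, its regret is at least $p_{\min}/2-2\eta\ge2\eta$. This is at least the regret of any menu in the small instance.

Plays of dedicated treatments can be simulated. Hence $\pi$ induces a history-free policy for the small instance, with the same allocation and no larger menu regret. Combining Lemma B.7 for that policy with Lemma B.6 for $\pi$, as in (7), gives

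$$\mathrm{SR}_r(\pi)\ge\frac{c\,4^{-d}}{\sqrt{\ln n}}\sqrt{n/T}\,\langle\mathbf w,\mathbf x\rangle.$$

Now apply (8). The second term of Theorem 3.1(a) is unchanged. ∎

#### Proof of Theorem 3.3

**Upper bound.** In each $j\in H$, the policy probes $[n]$ at depth $\frac T{3n}\,p_j^{2/3}/\sum_{l\in H}p_l^{2/3}$. By Lemma B.1, the expected maximal error for $V_H$ is at most $C\sqrt{n\ln n/T}\,\|\mathbf p_H\|_{2/3}$. By Lemma B.4 with $B=T/3$, the error for $V_{H^c}$ is at most $C\ln(2k)\ln(n)\sqrt{rn/T}\,p(H^c)$. The last term of (2) is at most $C\sqrt{r/T}\,\|\mathbf p\|_{2/3}$. This proves the upper bound, without using (1).

**Lower bound.** We apply (5) three times. All singletons with $h=r$ give $c\sqrt{r/T}\,\|\mathbf p\|_{2/3}$. The singletons of $H$ with $h=n$ give $c\sqrt{n/T}\,\|\mathbf p_H\|_{2/3}$.

Finally, suppose $\tau=p(H^c)>0$. We claim there are $r$ disjoint groups, each of mass at least $\tau/(2r)$. If some $j\notin H$ has $p_j\ge\tau/(2r)$, take the singletons of $H$. Otherwise, fill groups greedily from $H^c$, closing each one when its mass reaches $\tau/(2r)$. Each group uses mass less than $\tau/r$, so $r$ groups are completed. In both cases $\|\mathbf P\|_{2/3}\ge\sqrt r\,\tau/2$, and $h=n$ gives $c\sqrt{rn/T}\,\tau$. Averaging the three bounds completes the proof. ∎

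#### Proof of Corollary 3.4

The first rate is Theorem 3.1 with $\mathbf q=\mathbf p$, since $\|\sqrt{\mathbf p}\|_s=\|\mathbf p\|_{s/2}^{1/2}$. The third is Theorem 3.3, since $1\le\Psi_r\le\sqrt r$.

For the second, let $\theta=2r/(3r-1)$, so that $1/\theta=1/s+1/2$. Since $\|\sqrt{\mathbf q}\|_2=1$, Hölder's inequality gives

$$\|\mathbf p/\sqrt{\mathbf q}\|_s\ge\|\mathbf p\|_\theta,\qquad\|\mathbf p/\sqrt{\mathbf q}\|_1\ge\|\mathbf p\|_{2/3}.$$

Equality holds at $q_j\propto p_j^\theta$ and at $q_j\propto p_j^{2/3}$, respectively. The average of these two allocations is within a factor $\sqrt2$ of both bounds, and its coordinates are at least $p_{\min}$. Theorem 3.1(b) then gives the upper bound.

For the lower bound, append $T$ ignored passive rounds to an arbitrary history-free policy. The result has horizon $2T$ and allocation $(\mathbf q+\mathbf p)/2$. Theorem 3.1(a) applies to it, and the two inequalities above finish the argument.

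To bound the ratio, use $\|\mathbf p\|_{r/(2r-1)}^{1/2}\le k^{(r-1)/(2r)}$ and $\|\mathbf p\|_{1/2}^{1/2}\le k^{1/4}\|\mathbf p\|_{2/3}$, together with $1/4\le(r-1)/(2r)$. For uniform $\mathbf p$, the first two rates equal $\sqrt n\,k^{(r-1)/(2r)}+\sqrt k$, and the third equals $\sqrt n+\sqrt k$. ∎

#### Proof of Theorem 3.5

Write $v=v_\alpha^*$ and $e_j=q_j^*-(1-\alpha)p_j\ge0$. Then $\sum_je_j=\alpha$ and $\mathbf q^*\ge\mathbf p/2$.

**Upper bound.** Take the two passive blocks of (3). To each block, add $\lfloor Te_j/3\rfloor$ active visits to every $j$. Each block then visits $j$ at least $Tp_j/10+Te_j/3-1\ge Tq_j^*/20$ times.

Let $J$ attain $\kappa_\alpha$. Run Algorithm 1 on $J$ with allocation $\mathbf q^*$ in the first block. Run Algorithm 2 on $J^c$ with $B=\alpha T/3$, and assign treatments in the second block. This uses at most $\alpha T$ active rounds and at most $T$ rounds in total.

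The vector $\mathbf w=\mathbf p/\sqrt{\mathbf q^*}$ satisfies $\|\mathbf w\|_1=v$ and $\|\mathbf w_J\|_s\le\sqrt2\,\|\sqrt{\mathbf p_J}\|_s$. The bound now follows from (2) and Lemmas B.3 and B.4.

**Lower bound, second term.** Apply Lemma B.5 with all singletons, $h=r$ and $\mathbf u=\mathbf q^*$. Any policy in $\Pi_\alpha$ has $\bar q_j\le p_j+b_j$ for some $b_j\ge0$ with $\sum_jb_j\le\alpha$.

For all $j$ we have $p_j(q_j^*)^{-3/2}\le(c^*)^{-3/2}$, with equality when $e_j>0$. It follows that $\alpha\le\sum_{j:e_j>0}q_j^*\le(c^*)^{3/2}v$. By the Cauchy–Schwarz inequality,

$$\sum_j\frac{p_j\sqrt{\bar q_j}}{q_j^*}\le\sqrt2\,v+\Big(v\sum_j\frac{p_jb_j}{(q_j^*)^{3/2}}\Big)^{1/2}\le(\sqrt2+1)\,v.$$

So (4) holds, and $\mathrm{SR}_r(\pi)\ge c\sqrt{r/T}\,v$.

**Lower bound, first term.** Now let $\mathbf w=\sqrt{\mathbf p}$. We construct $0\le\mathbf x\le\mathbf w/\sqrt\alpha$ with $\|\mathbf x\|_{2r}\le1$ and $\langle\mathbf w,\mathbf x\rangle\ge\kappa_\alpha/2$.

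If $\|\mathbf w/\sqrt\alpha\|_{2r}\le1$, take $\mathbf x=\mathbf w/\sqrt\alpha$. Then $\langle\mathbf w,\mathbf x\rangle=\alpha^{-1/2}\ge\kappa_\alpha$.

Otherwise, let $x_j=\min\{w_j/\sqrt\alpha,\ \lambda w_j^{1/(2r-1)}\}$, with $\lambda>0$ chosen so that $\|\mathbf x\|_{2r}=1$. Let $J$ be the set on which the second term attains the minimum. The coordinates outside $J$ give $\langle\mathbf w,\mathbf x\rangle\ge p(J^c)/\sqrt\alpha$. Moreover, $w_j\ge(x_j/\lambda)^{2r-1}$ for all $j$, and $\lambda^{2r}\|\mathbf w_J\|_s^s\le1$. Hence

$$\langle\mathbf w,\mathbf x\rangle\ge\lambda^{1-2r}\ge\|\mathbf w_J\|_s.$$

Averaging the two bounds gives $\langle\mathbf w,\mathbf x\rangle\ge\kappa_\alpha/2$.

Apply Lemma B.7 with $\mathbf q_t=\mathbf p$, $B=\alpha T$ and this $\mathbf x$. Here $\|\mathbf w\|_2=1$, and Theorem 3.3 gives $\sqrt{n/T}\le C\,\mathrm{SR}_r(\pi)$. Rearranging as in (7) yields

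$$\mathrm{SR}_r(\pi)\ge\frac{c\,4^{-r}}{\sqrt{\ln n}}\sqrt{n/T}\,\kappa_\alpha.\qquad∎$$

### B.5 Proof of Theorem 4.1

By (1) and the Chernoff bounds, the event $\mathcal E=\{\mathbf p/2\le\hat{\mathbf p}\le3\mathbf p/2\}$ has probability at least $1-1/T$. If some $\hat p_j=0$, the policy may act arbitrarily.

Let $\tilde V(S)=\sum_j\hat p_jf_j(S)$. This is an average of $\lfloor T/2\rfloor$ independent variables in $[0,1]$ with mean $V(S)$. Lemma B.2(b) and the bound $\Lambda\le(n+1)\ln2$ give

$$\mathbb E\max_S|\tilde V(S)-V(S)|\le C\sqrt{n/T}.$$

On $\mathcal E$, the regret is at most

$$2\max_S|\tilde V(S)-V(S)|+\big[\max_S\tilde V(S)-\tilde V(\hat S)\big]+2\sum_j\hat p_j\big(f_j(\hat S)-\mu_{\hat a(j),j}\big).$$

The last two terms sum to at most twice the regret of the second phase, measured under $\hat{\mathbf p}$. That phase is fully active, so we may condition on $\hat{\mathbf p}$ and apply the upper bound of Theorem 3.3, which holds for every horizon. Their conditional expectation is thus at most $C\ln(2k)\ln(n)\,\rho_r(\hat{\mathbf p})$.

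The function $\rho_r$ is homogeneous of degree one and nondecreasing in each order statistic of its argument. Hence $\rho_r(\hat{\mathbf p})\le\frac32\rho_r(\mathbf p)$ on $\mathcal E$. Since $\rho_r(\mathbf p)\ge\sqrt{n/T}$, it also absorbs the first term and the failure probability. ∎
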